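# Stability Bands and Resonances of the Arrow–Hurwicz Method: A Spectral Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case analyses of primal-dual algorithms describe the constraint matrix $A$ by its extreme singular values. We ask what the individual singular values do. For the Arrow–Hurwicz method with a small primal step, we give a necessary and sufficient condition on a set of singular values for robust convergence on all smooth strongly convex objectives. Let $\tau$ be the product of the two step sizes. If the singular values range over an interval, the values of $\tau\sigma^2$ must stay in one of infinitely many bands, with edges $2+2\cos(\pi/p)=0,2,3,2+\sqrt2,\ldots$. If the matrix is fixed, every $\tau$ below the quadratic limit $4/\|A\|^2$ is admissible, apart from a discrete set of arithmetic resonances. For a typical matrix with $r$ singular values straddling a band edge, the largest admissible primal step is exponentially small in $r$. We find the exact exponent when the singular values are repeated.

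## 1 Introduction

The Arrow–Hurwicz method [1] alternates a gradient descent step in the primal variable with a gradient ascent step in the dual variable. On a quadratic objective it is a linear iteration, and its stability region is described by a single inequality. For other convex objectives, the published conditions for global linear convergence are far more restrictive.

Van Scoy, Simpson-Porco, and Lessard [2] automated the analysis of a family of algorithms containing this one. They place the algorithm in feedback with the gradient and with the diagonal matrix of squared singular values. They then replace that matrix by inequalities valid for every spectrum in an interval. We ask what this replacement discards: **which sets of singular values make the method converge on every objective?** The answer depends on the arithmetic of the spectrum, and it is not monotone in the step sizes.

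Our sufficient condition uses Zames–Falb multipliers [3], which were brought to algorithm analysis in [4], in an exponentially weighted form [5, 6]. Our counterexamples interpolate periodic orbits, as in [7, 8]. The closest earlier ideas are the phase limitations of these multipliers at rational frequencies [7, 9] and the step-size resonances of symplectic integrators [10]. Alternating descent-ascent is such an integrator when the objective is absent [11].

**Contributions:** We study the problem
$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)\quad\text{subject to}\quad Ax=b. \tag{1}$$
Our main result reduces robust convergence to an $\ell^1$ interpolation problem on the spectrum (Theorem 1). We solve that problem for intervals (Theorem 2), and for a fixed matrix outside a discrete set of step sizes (Theorem 3). We then determine how the admissible primal step decays with the number of constraints (Theorem 4). Our step-size conditions do not involve the strong convexity constant.

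## 2 Arrow–Hurwicz iterations for linearly constrained optimization

We use the problem classes of [2].

1. The objective belongs to $\mathcal F(m,L)$: it is $m$-strongly convex with $L$-Lipschitz gradient, where $0<m\le L$. We write $\kappa(f)=L/m$.
2. The matrix $A\in\mathbb R^{r\times n}$ belongs to $\mathcal A(\underline\sigma,\overline\sigma)$: it has full row rank, and its singular values $\sigma_1,\dots,\sigma_r$ lie in $[\underline\sigma,\overline\sigma]$, where $\underline\sigma>0$.

The method is
$$x_{k+1}=x_k-\alpha_x\bigl(\nabla f(x_k)+A^{\mathsf T}\lambda_k\bigr),\qquad \lambda_{k+1}=\lambda_k+\alpha_\lambda(Ax_{k+1}-b). \tag{2}$$
In [2] this is the case of extrapolation $\gamma=1$ and augmentation $\mu=0$. The substitution $\lambda\mapsto\lambda+\mu(Ax-b)$, used in [12], reduces every case with $\mu=(1-\gamma)\alpha_\lambda$ to (2).

Put $\tau=\alpha_x\alpha_\lambda$. Replacing $(f,\lambda,\alpha_x,\alpha_\lambda)$ by $(\alpha_xf,\alpha_x\lambda,1,\tau)$ leaves $x_k$ unchanged, so all proofs take $\alpha_x=1$.

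For fixed $\tau$, define the *critical step* $a_\star(A)$ as the supremum of all $a\ge0$ with the following property. Whenever $\alpha_xL\le a$, iteration (2) converges for every $m>0$, every $f\in\mathcal F(m,L)$, every $b$, and every initial point. A *cycle* is a nonconstant periodic orbit.

### 2.1 Literature on known step sizes

For a scalar problem with $\alpha_xf''=e$ and $\tau\sigma^2=s$, the characteristic polynomial is
$$z^2-(2-s-e)z+1-e. \tag{3}$$
It is stable exactly when $s+2e<4$. Taking Rayleigh quotients extends this to the condition $\tau\overline\sigma^2+2\alpha_xL<4$ for all quadratic objectives. We therefore assume $\tau\overline\sigma^2<4$ throughout. For small $\alpha_xm$, (3) also shows that no convergence factor below $\sqrt{1-\alpha_xm}$ can hold on $\mathcal F(m,L)$.

For general $f$, Alghunaim and Sayed [12] prove linear convergence when $\alpha_xL<1$ and $\tau\overline\sigma^2\le\alpha_xm$. The numerical certificates of [2] improve the rate at their step sizes. Local rates for alternating updates appear in [13], and global rates under strong concavity in the dual variable appear in [14]. Recent work gives $O(1/k)$ gap bounds with constant steps for matrix games [15] and on bounded domains [16]. These guarantees use only bounds on the singular values. Our main interest is the range $2<\tau\overline\sigma^2<4$, where such bounds no longer decide convergence for a given matrix.

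## 3 Convergence analysis

### 3.1 Modal dynamics

Define the *angles* $t_j\in(0,\pi/2)$ of $A$ by
$$\tau\sigma_j^2=4\sin^2t_j.$$
Without an objective, mode $j$ rotates by $2t_j$ per iteration. Throughout, the angles lie in a fixed interval $[\underline t,\overline t]\subset(0,\pi/2)$, on which the positive constants $c$ and $C$ may depend.

Move the solution to the origin and put $u_k=\nabla f(x_k)-\nabla f(0)$. Eliminating the dual variable gives
$$x_{k+1}-2x_k+x_{k-1}+\tau A^{\mathsf T}Ax_k=-(u_k-u_{k-1}). \tag{4}$$
On an eigenspace of $\tau A^{\mathsf T}A$ with eigenvalue $s\ge0$, this reads $u=-H_s(z)x$, where
$$H_s(z)=z-1+\frac{sz}{z-1},\qquad H_s(e^{2it})=ie^{it}\Delta_s(t),\qquad \Delta_s(t)=2\sin t-\frac{s}{2\sin t}. \tag{5}$$

### 3.2 Multipliers and cycles

From now on, $\ell$ denotes an odd integer, and sums over $\ell$ run over positive values unless stated otherwise. The following two propositions are proved in the appendix.

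**Multipliers.** Since $\Delta_s$ changes sign at the angle belonging to $s$, a multiplier should have a prescribed phase there. This leads to the equation
$$\sum_\ell a_\ell\sin\ell t=\sin t. \tag{6}$$

**Proposition 1 (Multipliers).** *Fix $\vartheta\in(0,\frac12)$. Suppose (6) holds at every angle of $A$, with $\sum|a_\ell|\le1-\eta$ and $\sum\ell|a_\ell|\le B$, where $\eta>0$ and $B\ge1$. If $\alpha_xL\le c\eta^2/B$, then (2) converges with rate $O(e^{-\vartheta\alpha_xmk})$ for all $f\in\mathcal F(m,L)$. The constant $c$ depends only on $\vartheta,\underline t,\overline t$.*

**Cycles.** The dual object is a sine polynomial whose largest value on the odd integers occurs at $\ell=1$.

**Proposition 2 (Cycles).** *Let $q\ge C$ be an integer, let $\eta>0$, and let $w\in\mathbb R^r$ be nonzero. Choose $t_j'\in\frac\pi q\mathbb Z$ with $\pi/q\le|t_j'-t_j|\le2\pi/q$ and $w_j(t_j'-t_j)\ge0$. Suppose $F(\ell)=\sum_jw_j\sin\ell t_j'$ satisfies*
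$$F(1)-F(\ell)\ge\eta\|w\|_1\qquad\text{for all odd }\ell\ne1\text{ with }|\ell|\le q. \tag{7}$$
*Then for $d\ge2$, iteration (2) with matrix $A\otimes I_d$ has a cycle for some objective with*
$$\alpha_xL\le C/(\eta q),\qquad \kappa(f)\le C/\eta^2.$$
*The same holds for $d=1$ if there are signs $\epsilon_j$ such that $|\sum_j\epsilon_jw_j\sin\ell t_j'|\le\eta\|w\|_1/4$ for all odd $\ell$.*

To verify (7), we will use summation by parts. If a finitely supported sequence satisfies $\sum_M|p_{M+1}-p_M|\le C/q$, then
$$\Bigl|\sum_Mp_M\sin(\ell M\pi/q)\Bigr|\le C/|\ell|\qquad(0<|\ell|\le q). \tag{8}$$

### 3.3 Spectral criterion

For a nonempty compact set $K\subset(0,\pi/2)$, define
$$\Lambda(K)=\inf\Bigl\{\sum_\ell|a_\ell|\ :\ \text{(6) holds on a neighborhood of }K\Bigr\}.$$
The trivial solution $a_1=1$ shows that $\Lambda(K)\le1$. Our main result says that convergence is decided by whether this solution can be improved.

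**Theorem 1 (Spectral criterion).**

*(a) If $\Lambda(K)<1$, then for every $\vartheta\in(0,\frac12)$ there is $\varepsilon>0$ with the following property. Whenever the angles of $A$ lie within $\varepsilon$ of $K$ and $\alpha_xL\le\varepsilon$, iteration (2) converges with rate $O(e^{-\vartheta\alpha_xmk})$ for all $m>0$ and $f\in\mathcal F(m,L)$.*

*(b) If $\Lambda(K)=1$, then for every $\varepsilon>0$ there is a sequence of problems with angles within $\varepsilon$ of $K$, bounded $\kappa(f)$, and $\alpha_xL\to0$, on each of which (2) has a cycle.*

By (3), the constant $\frac12$ in (a) cannot be increased.

*Proof.* Fix a smooth even probability density $\varphi$ supported in $[-1,1]$, with Fourier transform $\hat\varphi$. Convolution with $\varphi(\cdot/\delta)/\delta$ multiplies $\sin\ell t$ by $\hat\varphi(\delta\ell)$. The function $\hat\varphi$ decreases strictly just to the right of zero, and $|\hat\varphi|$ is bounded away from one outside each neighborhood of zero. Hence, for small $\delta$,
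$$\hat\varphi(\delta)>\sup_{\ell\ge3}|\hat\varphi(\delta\ell)|. \tag{9}$$

(a) Take a solution of (6) near $K$ with $\sum|a_\ell|<1$, and replace $a_\ell$ by $a_\ell\hat\varphi(\delta\ell)/\hat\varphi(\delta)$. For small $\delta$, both properties persist and $\sum\ell|a_\ell|$ becomes finite. Apply Proposition 1.

(b) Let $\mathcal N$ be the space of summable sequences whose sine series vanish near $K$. The distance from $(1,0,0,\dots)$ to $\mathcal N$ is $\Lambda(K)=1$. By the Hahn–Banach theorem, some sequence $y$ annihilates $\mathcal N$ and has $y_1=1\ge|y_\ell|$. Define the smooth function
$$w(t)=\frac4\pi\sum_\ell y_\ell\,\hat\varphi(\delta\ell)\sin\ell t,\qquad t\in[0,\pi/2].$$
If $\operatorname{dist}(t,K)>\delta$, the sequence $(\hat\varphi(\delta\ell)\sin\ell t)_\ell$ lies in $\mathcal N$, because its sine series is a mollified sum of point masses at $\pm t+\pi\mathbb Z$. Thus $w$ is supported within $\delta$ of $K$. Moreover,
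$$\int_0^{\pi/2}w(t)\sin\ell t\,dt=y_\ell\,\hat\varphi(\delta\ell).$$

Fix a small $\delta<\varepsilon$. Let $t_j'$ run through the points of $\frac\pi q\mathbb Z$ where $w\ne0$, and set
$$w_j=\tfrac\pi q\,w(t_j'),\qquad t_j=t_j'-\tfrac\pi q\operatorname{sign}w_j.$$
As $q\to\infty$, the sums $\sum_j|w_j|$ stay bounded and $F(\ell)\to y_\ell\hat\varphi(\delta\ell)$ for each positive $\ell$. Together with (8) and (9), this gives (7) with $\eta$ independent of $q$. Apply Proposition 2 with $d=2$. ∎

One consequence of the definition will be useful. If $t_j\in K$ and $F(\ell)=\sum_jw_j\sin\ell t_j$, then (6) gives $F(1)=\sum a_\ell F(\ell)$. Therefore
$$F(1)=\sup_\ell|F(\ell)|>0\quad\Longrightarrow\quad\Lambda(K)=1. \tag{10}$$

## 4 Results

### 4.1 An interval of singular values

Define the *band edges* $s_p=2+2\cos(\pi/p)$ for $p=1,2,\dots$. They increase from $0$ to $4$.

**Theorem 2 (Stability bands).** *Let $K$ be the interval of angles of $\mathcal A(\underline\sigma,\overline\sigma)$, and let $S=[\tau\underline\sigma^2,\tau\overline\sigma^2]$. Then $\Lambda(K)<1$ if and only if $S$ contains no band edge. Consequently, the infimum of $a_\star$ over $\mathcal A(\underline\sigma,\overline\sigma)$, in all dimensions, is positive if $S$ contains no band edge. It is zero if the interior of $S$ contains one.*

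*Proof.* Put $\phi=\pi/2-t$. Then $\sin\ell t=\pm\cos\ell\phi$, and $s_p$ corresponds to $\phi=\pi/(2p)$. For odd $\ell$ we have $|\cos(\ell\pi/2p)|\le\cos(\pi/2p)$. By (10), every set containing this angle has $\Lambda=1$. Theorem 1(b), applied to this single angle, gives the last assertion.

Now suppose $K$ lies in the band $\pi/(2p+2)<\phi<\pi/(2p)$. With $D=4p(p+1)$, its endpoints are consecutive points of $\frac{2\pi}D\mathbb Z$. Set
$$c_j=\frac1{Dj^2+2j-1},\qquad Y(\phi)=\sum_{j\in\mathbb Z}c_j\cos\bigl((Dj+1)\phi\bigr),\qquad \beta=1-\sum_{j\ne0}c_j.$$
Here $c_0=-1$, and $0<c_j\le1/(5j^2)$ for $j\ne0$. In particular, $\beta>0$.

Since $(Dj+1)^2-(2p+1)^2=D/c_j$, we have, as distributions,
$$Y''+(2p+1)^2Y=-D\sum_{j\in\mathbb Z}\cos\bigl((Dj+1)\phi\bigr).$$
The right side is supported on $\frac{2\pi}D\mathbb Z$, so $Y$ solves the homogeneous equation inside the band. At both endpoints,
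$$Y=-\beta\cos\phi=\beta\cos((2p+1)\phi).$$
The band is shorter than $\pi/(2p+1)$, so this boundary value problem has a unique solution. Hence, throughout the band,
$$\cos\phi=\sum_{j\ne0}c_j\cos\bigl((Dj+1)\phi\bigr)-\beta\cos\bigl((2p+1)\phi\bigr). \tag{11}$$
The coefficients on the right have absolute sum one.

To make the sum smaller, take a $2\pi$-periodic triangular bump $\chi$ centered at zero, so narrow that $\chi(D\phi)=0$ near $K$. Its Fourier coefficients satisfy $\chi_0>0$ and $0\le\chi_j=O(j^{-2})$. Near $K$,
$$\sum_{j\in\mathbb Z}\chi_j\cos\bigl((Dj+1)\phi\bigr)=\chi(D\phi)\cos\phi=0.$$
Choose $\epsilon>0$ with $\epsilon\chi_j\le c_j$ for all $j\ne0$, and subtract $\epsilon$ times this series from the right side of (11). This expresses $(1+\epsilon\chi_0)\cos\phi$ with coefficients of absolute sum at most one. Thus $\Lambda(K)<1$, and Theorem 1(a) applies. ∎

**A larger dual step can restore convergence.** Take $A=1$, $b=0$, $\alpha_x=1$, and $\alpha_\lambda=3-\delta$. Let $f'$ be continuous, with slope $\delta/4$ for $x<1$ and slope $2\delta$ for $x>1$. Then $\kappa(f)=8$, and the sequence $-3,1,2,-3,1,2,\dots$ solves (4). For small $\delta$, Theorem 2 shows that raising $\alpha_\lambda$ to $3.2$ gives global convergence on the same problem.

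**Singular values cannot be tested one at a time.** Each of the angles $3\pi/20$ and $7\pi/20$ has $\Lambda<1$, by Theorem 2. The pair has $\Lambda=1$, by (10) and the identity
$$\sin\tfrac{3\ell\pi}{20}+\sin\tfrac{7\ell\pi}{20}=2\sin\tfrac{\ell\pi}4\cos\tfrac{\ell\pi}{10}.$$

### 4.2 A fixed matrix

A finite spectrum can straddle any number of band edges.

**Theorem 3 (Resonances).** *Fix $A$, and let $K=\{t_1,\dots,t_{r'}\}$ be its distinct angles.*

*(a) Let $D\ge2$ be an integer. If $\sum_jk_jt_j\notin\pi\mathbb Z$ for every nonzero integer vector with $|k_j|\le D$, then*
$$\Lambda(K)\le\frac{\sqrt\tau\,\|A\|}{2(1-1/D)}.$$

*(b) For every $\tau_0<4/\|A\|^2$, we have $\Lambda(K)<1$ for all but finitely many $\tau\in(0,\tau_0]$. For these $\tau$, Theorem 1(a) applies and $a_\star(A)>0$.*

*Proof.* (a) We use a Riesz product and Wiener's localization argument; see [17]. Let $P\ge0$ be the Fejér kernel of degree $D-1$. Fix phases $\theta_j$, and give $\ell$ the weight $\prod_jP(\ell t_j-\theta_j)$.

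The mean of $e^{i\ell\xi}$ over odd $\ell$ vanishes when $\xi\notin\pi\mathbb Z$. By hypothesis, the weights therefore have mean one, and the weighted mean of $\sin\ell t_j$ is $(1-1/D)\sin\theta_j$. So the convex hull of the vectors $(\sin\ell t_j)_j$ contains the open cube of half-width $1-1/D$. Since $\max_j\sin t_j=\sqrt\tau\|A\|/2$, equation (6) can be solved on $K$ by a finite sum whose absolute coefficient sum is arbitrarily close to the stated bound.

It remains to extend the identity to a neighborhood. The function $\psi=\sin t-\sum a_\ell\sin\ell t$ is smooth and vanishes on $K$. Take a smooth cutoff $\chi$ that equals one within $\delta$ of $K$, vanishes beyond $2\delta$, and has $|\chi'|\le C/\delta$. The functions $\sin\ell t$ form an orthogonal basis on $(0,\pi/2)$. By Cauchy–Schwarz, the coefficients of $\psi\chi$ have absolute sum at most
$$C\|(\psi\chi)'\|_{L^2}=O(\sqrt\delta).$$
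Add these coefficients to the $a_\ell$ and let $\delta\to0$.

(b) Choose $D$ so that the bound in (a) is below one at $\tau_0$. For each of the finitely many vectors $k$, the function
$$\zeta\mapsto\sum_jk_j\arcsin(\zeta\sigma_j/2)$$
is analytic near $[0,\sqrt{\tau_0}]$. It is nonconstant, since the sums $\sum_jk_j\sigma_j^{\ell}$ cannot all vanish for distinct $\sigma_j$. Hence it takes values in $\pi\mathbb Z$ only finitely often. ∎

### 4.3 A typical matrix

Suppose a band edge lies in the interior of $[\tau\underline\sigma^2,\tau\overline\sigma^2]$. Then $a_\star$ is positive for almost every spectrum, but its infimum over the class is zero. We now find its typical size.

Draw $\sigma_1,\dots,\sigma_r$ independently and uniformly from $[\underline\sigma,\overline\sigma]$. The singular vectors and the dimension $n\ge r$ are arbitrary. Let $\nu$ be the distribution of one angle, with support $K$. For $w\in C(K)$, write $\hat w(\ell)=\int w(t)\sin\ell t\,d\nu$. With the Bessel function $I_0(v)=\frac1{2\pi}\int_0^{2\pi}e^{v\sin\theta}d\theta$, define
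$$h=\sup\Bigl\{\hat w(1)-\int\log I_0(w)\,d\nu\ :\ w\in C(K),\ |\hat w(\ell)|\le\hat w(1)\text{ for all odd }\ell\Bigr\}. \tag{12}$$

**Theorem 4 (Critical step).** *Under these assumptions, $0<h<\infty$. For every $\varepsilon>0$ and $d\ge2$, with probability tending to one as $r\to\infty$,*
$$e^{-(h+\varepsilon)r}\le a_\star(A\otimes I_d)\le e^{-(h-\varepsilon)r}.$$
*For $d=1$ the lower bound is unchanged, and the upper bound is $e^{-h_1r}$ for some $h_1>0$. The upper bounds are witnessed by cycles whose $\kappa(f)$ is bounded independently of $r$.*

The proof is in Appendix C. The case $d=2$ includes complex constraint matrices.

The theorem also bears on automated analysis. By Proposition 1, any solution of (6) with a fixed margin $\eta$ must, for a typical spectrum, contain harmonics of order $e^{(h-\varepsilon)r}$. The corresponding multiplier relates iterates that are exponentially far apart.

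## 5 Conclusion

For a small primal step, robust convergence of the Arrow–Hurwicz method is equivalent to $\Lambda(K)<1$. An interval of singular values must fit inside one stability band. A fixed matrix need only avoid resonances, but crossing a band edge typically costs a factor exponential in the number of constraints.

The criterion concerns neighborhoods of a spectrum, so it does not decide convergence for a matrix lying exactly on a resonance. That case remains open, as do the exact exponent for $d=1$ and the shape of the bands for larger primal steps.

## Appendix A: Proof of Proposition 1

Put $\delta=\vartheta m$ and $\rho=e^{-\delta}$. A tilde denotes multiplication of a sequence by $\rho^{-k}$, and sequences are extended by zero to negative times.

**The quadratic constraint.** The vector $g_k=u_k-mx_k$ is the gradient at $x_k$ of a convex $L$-smooth function $f_0$ with minimum $f_0(0)=0$. Set
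$$y_k=x_k-g_k/L,\qquad p_k=f_0(x_k)-\|g_k\|^2/(2L),\qquad p_k^*=g_k^{\mathsf T}y_k-p_k.$$
The interpolation inequality for $f_0$ [18] reads $g_k^{\mathsf T}y_{k'}\le p_k^*+p_{k'}$. Comparison with the origin gives $p_k,p_k^*\ge0$. Multiply by $\rho^{-k-k'}$ and sum with $k'=k+j$. For square-summable $\tilde x$, we obtain
$$\sum_k\tilde g_k^{\mathsf T}\tilde y_{k+j}\le\rho^{-|j|}\sum_k\tilde g_k^{\mathsf T}\tilde y_k, \tag{13}$$
and the right side is nonnegative.

Let $N=\eta/m$. For odd $0<\ell\le N$, put $c_{\pm\ell}=\max(\pm a_\ell,0)$. Define a multiplier at frequency $2t$ by
$$M=1-\sum_{|\ell|\le N}c_\ell e^{i(1-\ell)t}.$$
Its lags are at most $N$, and $(1-\eta)\rho^{-N}\le1$. Hence (13) gives
$$\langle\tilde g,M(\tilde x-\tilde g/L)\rangle\ge0. \tag{14}$$
This also holds with $f_0$ replaced by $\theta f_0$ for any $\theta\in[0,1]$.

On an eigenspace, the map from $\tilde g$ to $\tilde x$ is strictly causal, with frequency response $-1/Z$, where $Z=H_s(\rho e^{2it})+m$. Its unscaled poles have modulus $1-m$ if $s=0$. Otherwise they have modulus $\sqrt{1-m}$, by (3), provided $c$ is small. Both moduli are below $\rho$, so the scaled linear system is stable.

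We use the IQC theorem ([19]; see [5] for discrete time). Consider a stable linear system in a well-posed loop with a bounded causal operator $\Phi$. If every $\theta\Phi$, $0\le\theta\le1$, satisfies an integral quadratic constraint, and the linear system satisfies the reverse inequality strictly, then the loop is $\ell^2$-stable. For (14), the required inequality is
$$\operatorname{Re}\bigl[M(1/Z+1/L)\bigr]>0\qquad(0\le t\le\pi/2). \tag{15}$$
It implies $x_k=O(\rho^k)$. The same bound for the dual error then follows from (2) and the full row rank of $A$.

**The frequency inequality.** We have $\operatorname{Re}M\ge\eta$ and $|M|\le2$. So (15) holds if $|Z|>2L/\eta$, and we may assume $|Z|\le1$. For $s>0$, this keeps $t$ bounded away from zero, by (5).

Write $\Delta=\Delta_s(t)$. At $z=e^{2it}$ and for $s>0$, we have $zH_s'(z)=z+1-\Delta/(2\sin t)$. Taylor expansion gives
$$Z=ie^{it}\Delta+m'-\delta e^{2it}+O(m|\Delta|+m^2), \tag{16}$$
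where $m'=m-\delta$. For $s=0$, the same formula holds with $m'=m$. In both cases $|\Delta|\le C(|Z|+m)$.

Define
$$\psi(t)=-\operatorname{Im}(e^{-it}M)=\sin t-\sum_{\ell\le N}a_\ell\sin\ell t.$$
This function is $2B$-Lipschitz, vanishes at zero, and has modulus at most $B/N$ at each angle of $A$. The distance from $t$ to the angle belonging to $s$, taken as zero when $s=0$, is at most $C|\Delta|$. Therefore
$$|\psi|\le CB|\Delta|+Bm/\eta.$$
Using (16) and $\operatorname{Re}(e^{-2it}M)=\operatorname{Re}M-2\psi\sin t$, we find
$$\begin{aligned}\operatorname{Re}(\bar ZM)&\ge(1-2\vartheta)m\eta-C(|\Delta|+m)(|\psi|+m)\\&\ge(1-2\vartheta)m\eta-\frac{CB}\eta\bigl(|Z|^2+m^2\bigr).\end{aligned}$$
Since $m\le L$, the left side of (15), multiplied by $|Z|^2$, is at least
$$\Bigl(\frac{(1-2\vartheta)\eta}L-\frac{CB}\eta\Bigr)\bigl(|Z|^2+m^2\bigr).$$
This is positive when $L\le c\eta^2/B$ and $c$ is small. ∎

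## Appendix B: Proof of Proposition 2

Put $\Delta_j=\Delta_{\tau\sigma_j^2}(t_j')$. Then $c/q\le|\Delta_j|\le C/q$ and $w_j/\Delta_j\ge0$.

For $d\ge2$, identify a plane in the $j$th right singular block with $\mathbb C$, and set
$$x_k^j=\sqrt{w_j/\Delta_j}\;e^{2ikt_j'},\qquad u_k^j=-ie^{it_j'}\Delta_jx_k^j.$$
All other components are zero. These sequences have period $q$, and they solve (4) by (5). Their real inner products are
$$u_k^{\mathsf T}x_{k'}=F\bigl(2(k-k')+1\bigr).$$

For $d=1$, multiply both $x_k^j$ and $u_k^j$ by a complex square root of $2\epsilon_j$ and take real parts. This adds $\sum_j\epsilon_jw_j\sin((2k+2k'+1)t_j')$ to the inner product.

In either case, for $k\not\equiv k'\pmod q$,
$$u_k^{\mathsf T}(x_k-x_{k'})\ge\tfrac\eta2\|w\|_1,\qquad \|\delta u\|^2\le\tfrac Cq\|w\|_1,\qquad \|\delta x\|^2\le Cq\|w\|_1,$$
where $\delta u=u_k-u_{k'}$, $\delta x=x_k-x_{k'}$, and $C\ge1$. Adding the first inequality to its counterpart with $k,k'$ exchanged gives $\delta u^{\mathsf T}\delta x>0$.

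By [18, Theorem 4], some $f\in\mathcal F(m,L)$ has $f(x_k)=0$ and $\nabla f(x_k)=u_k$ for all $k$ if and only if, for all pairs,
$$u_k^{\mathsf T}(x_k-x_{k'})\ge\frac{\|\delta u\|^2/L+m\|\delta x\|^2-2(m/L)\,\delta u^{\mathsf T}\delta x}{2(1-m/L)}.$$
This holds for $L=4C/(\eta q)$ and $m=\eta/(4Cq)$. Here $m\le L/2$, because (7) forces $\eta\le2$.

Finally, take $b=0$. The vector $x_k-x_{k+1}-u_k$ lies in the row space of the constraint matrix, so the first equation of (2) defines a periodic sequence $\lambda_k$. The second equation follows from (4). ∎

## Appendix C: Proof of Theorem 4

Constants here may depend on $\nu$ and on the fixed functions chosen below, but not on $r$. "With high probability" means with probability tending to one.

Let $J(y)=\sup_v\{vy-\log I_0(v)\}$. This function is convex and nonnegative. It is smooth on $(-1,1)$ and infinite outside $[-1,1]$. From (12), $h\le\int J(\sin t)\,d\nu<\infty$.

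Call $w$ *strict* if $\hat w(1)>\sup_{\ell\ge3}|\hat w(\ell)|$. By (9), a strict $w_0$ is obtained by taking $w_0\,d\nu$ to be a mollified point mass at the angle of the band edge. Since $\log I_0(v)=O(v^2)$, a small multiple of $w_0$ shows that $h>0$.

### C.1 Upper bound

Fix $0<h'<h$. Add a small multiple of $w_0$ to a near-maximizer of (12), and approximate uniformly. This gives a strict Lipschitz function $w$ and an $\epsilon>0$ such that
$$\hat w(1)-\int\log I_0(w)\,d\nu>h'+3\epsilon. \tag{17}$$
Let $q=\lceil e^{h'r}\rceil$. Define $t'$ as the second point of $\frac\pi q\mathbb Z$ above $t$ if $w(t)\ge0$, and as the second point below $t$ otherwise. Put $w_j=w(t_j)$. Then $\sum_j|w_j|$ is of order $r$ with high probability. We verify (7) using two estimates.

**An estimate for every $\ell$.** For fixed $\ell$, the mean $\mathbb E[w(t)\sin\ell t']$ tends to $\hat w(\ell)$. It is also $O(1/|\ell|)$ for $|\ell|\le q$. This follows from (8), because the positive and negative parts of $w$, multiplied by the density of $\nu$, have bounded variation.

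By strictness, for large $r$ all means with odd $\ell\ne1$ and $|\ell|\le q$ lie a fixed amount below the mean at $\ell=1$. Hoeffding's inequality then gives, for each such $\ell$,
$$\mathbb P\{F(1)-F(\ell)<cr\}\le e^{-cr}. \tag{18}$$

**A sharper estimate for most $\ell$.** Expand
$$\frac{e^{w(t)\sin\theta}}{I_0(w(t))}=1+\sum_{k\ne0}E_k(t)e^{ik\theta},\qquad |E_k|\le C/k^2.$$
Each value of $t'$ has probability at most $C/q$. Multiplication by $k$ is at most $|k|$-to-one on $\mathbb Z/2q\mathbb Z$. Parseval's identity therefore gives
$$\Bigl(\sum_{\ell\bmod2q}\bigl|\mathbb E[E_k(t)e^{ik\ell t'}]\bigr|^2\Bigr)^{1/2}\le C|k|^{-3/2}.$$
Summing over $k$, we see that all but $C/\epsilon^2$ residues $\ell$ satisfy
$$\mathbb E\bigl[e^{w(t)\sin\ell t'}/I_0(w(t))\bigr]\le1+\epsilon.$$
For those residues, independence and Markov's inequality yield
$$\mathbb P\Bigl\{F(\ell)-\sum_j\log I_0(w_j)>(h'+2\epsilon)r\Bigr\}\le e^{-(h'+\epsilon)r}.$$
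By (17) and the law of large numbers, $F(1)-\sum_j\log I_0(w_j)\ge(h'+3\epsilon)r$ with high probability.

Take a union bound, using (18) for the boundedly many exceptional residues. Then (7) holds with high probability, with $\eta$ independent of $r$. For $d\ge2$, Proposition 2 gives $a_\star\le Ce^{-h'r}$, with bounded $\kappa(f)$.

For $d=1$, keep $w$ fixed and take $q=\lceil e^{2h_1r}\rceil$. Choose the signs $\epsilon_j$ independently and uniformly. By Hoeffding's inequality, the additional condition of Proposition 2 fails at a given residue with probability at most $Ce^{-cr}$. For small $h_1$, this estimate and (18) survive a union bound over all residues.

### C.2 Lower bound

Fix $h'>h$.

**Step 1: Duality.** By the Riemann–Lebesgue lemma, $w\mapsto\hat w$ takes values in the space of sequences tending to zero, with the supremum norm. The constraint in (12) is the cone $\{y:|y_\ell|\le y_1\}$ in this space, and $\hat w_0$ is an interior point.

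A concave program with finite value and a strictly feasible point has a Lagrange multiplier in the dual cone [20, §8.3]. Thus there is a summable sequence $(b_\ell)$ with $\sum_{\ell\ge3}|b_\ell|\le b_1$ such that
$$h=\sup_{w\in C(K)}\int\bigl(wg_0-\log I_0(w)\bigr)d\nu,\qquad g_0=\sin t+\sum_\ell b_\ell\sin\ell t.$$
The pointwise maximizer over $|w|\le R$ is continuous in $t$. Letting $R\to\infty$ gives $h=\int J(g_0)\,d\nu$. In particular, $|g_0|\le1$ on $K$.

Choose $\beta>1$ with $\beta\sin t<1$ on $K$. Form a convex combination of $g_0$ and $\beta\sin t$, with small weight on the latter, and truncate its series. This gives a finite sum $g=\sum e_\ell\sin\ell t$ such that
$$\max_K|g|<1,\qquad \int J(g)\,d\nu<h',\qquad e_1>1+\sum_{\ell\ge3}|e_\ell|. \tag{19}$$

**Step 2: Covering.** We claim that, with high probability,
$$(g(t_j))_j\in\operatorname{conv}\bigl\{(\sin\ell t_j)_j:\ \ell\text{ odd},\ 1\le\ell\le e^{h'r}\bigr\}. \tag{20}$$
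The proof adapts the soft covering argument of [21], with prime dilations in place of independent samples.

Let $Q=2r^2+1$, and average the density of $\nu$ over the cells of $\frac{2\pi}Q\mathbb Z$. This changes the joint law by $O(r/Q)=o(1)$ in total variation, so we may use the new law. Under it, $\psi=(Qt_j\bmod2\pi)_j$ is uniform on the torus and independent of the left cell endpoints $\bar t_j$.

For a small fixed $\epsilon>0$, we have $\sum_jJ(g(\bar t_j))\le(h'-4\epsilon)r$ with high probability. Condition on such endpoints. Choose $\xi>0$ with $|g|\le1-2\xi$ near $K$. Let $y$ be any of the $2r$ vectors obtained from $(g(\bar t_j))_j$ by changing one coordinate by $\pm\xi$.

With $v_j=J'(y_j)$, define a probability density with respect to normalized Haar measure on the torus:
$$P(\theta)=\prod_j\frac{e^{v_j\sin\theta_j}}{I_0(v_j)}.$$
The $v_j$ are uniformly bounded. For large $r$,
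$$\int P\sin\theta_j=y_j,\qquad \int P\log P=\sum_jJ(y_j)\le(h'-3\epsilon)r.$$
Put $T=e^{(h'-2\epsilon)r}$ and $P_T=\min(P,T)$. Hoeffding's inequality for $\log P$, under the law $P$, gives $\int(P-P_T)\le e^{-cr}$.

Let $G$ be $P_T$ or one of the functions $P_T\sin\theta_j$. Then $\|G\|_2\le\sqrt T$ and $\|\nabla G\|_2\le C\sqrt{rT}$. Let $\mathcal P$ be the set of primes in $(D,2D]$, where $D=\lceil e^{(h'-\epsilon)r}\rceil$. By Chebyshev's estimate for primes, $|\mathcal P|\ge cD/\log D$.

Split $G$ into its mean, its frequencies $0<\|k\|_\infty\le D$, and a remainder of norm at most $\|\nabla G\|_2/D$. Dilates of the middle part by distinct primes in $\mathcal P$ are orthogonal, since $pk=p'k'$ forces $p'$ to divide every coordinate of $k$. Hence
$$\Bigl\|\frac1{|\mathcal P|}\sum_{p\in\mathcal P}G(p\psi)-\int G\Bigr\|_2\le\sqrt{\frac T{|\mathcal P|}}+\frac{C\sqrt{rT}}D\le e^{-cr}.$$
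By Markov's inequality, all $2r(r+1)$ such averages are exponentially accurate with high probability. Weights proportional to $P_T(p\psi)$ then give a convex combination of the vectors $(\sin pQt_j)_j$ that is exponentially close to $y$. The integers $pQ$ are odd and at most $e^{h'r}$.

Since $g(t_j)-g(\bar t_j)=O(r^{-2})$, the hull in (20) contains each of the $2r$ coordinate perturbations of $(g(t_j))_j$ by $\pm\xi$, up to $O(r^{-2})$ in every coordinate. For any nonzero linear functional $\omega$, one of these points increases its value by at least
$$\xi\|\omega\|_\infty-O(r^{-2})\|\omega\|_1>0.$$
So no hyperplane separates $(g(t_j))_j$ from the hull, which proves (20).

**Step 3: The multiplier.** Substitute (20) into
$$e_1\sin t_j=g(t_j)-\sum_{\ell\ge3}e_\ell\sin\ell t_j.$$
By (19), this solves (6) at every angle with $\sum|a_\ell|\le1-\eta$, where $\eta>0$ is independent of $r$. For large $r$, we also have $\sum\ell|a_\ell|\le e^{h'r}$. Proposition 1 gives
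$$a_\star(A\otimes I_d)\ge c\eta^2e^{-h'r}$$
for every $d\ge1$. Since $h'>h$ was arbitrary, the lower bound follows. ∎
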